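# Unclassified studies determine the Bayes rule up to relabelling when the class priors are independent

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, prior odds, empirical Bayes, mixture models, stability of factorization, permanents.

*AMS subject classifications:* 62H30, 62C12, 62F15, 62G05.

## ABSTRACT

An unlimited unclassified sample from $K$ equally probable classes reveals the class parameters without their labels, which must be assigned by the prior odds. We show that these odds can be learned, up to a single relabelling, from repeated unclassified studies, provided the class parameters are independent *a priori*. Suppose two such priors give distributions for the unlabelled parameters that are within $\delta$ in total variation. After relabelling, the Bayes rule of one has excess Brier score at most $C\{\log(1/\delta)\}^{-1/7}$ per class under the other. The constant does not depend on $K$, the parameter space or the priors, and no separation is assumed. For bounded, smoothly parametrized families, order $K\log K$ unclassified studies and a bounded number of classified ones therefore attain any fixed accuracy. A logarithmic modulus is unavoidable, and estimating the priors themselves can require a number of studies superpolynomial in $K$.

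## RÉSUMÉ

Lorsque les paramètres des classes sont indépendants a priori, la loi de ces paramètres non étiquetés détermine la règle de Bayes, à une permutation des étiquettes près. Nous établissons une version stable de cet énoncé, en moyenne quadratique sur les classes. Le module de continuité est logarithmique et ne dépend ni du nombre de classes, ni de l'espace paramétrique.

## 1. INTRODUCTION

Suppose that objects come from $K$ equally probable classes with densities $g(\cdot|\eta_1),\ldots,g(\cdot|\eta_K)$. If the mixture is identifiable, unclassified observations eventually reveal the unordered set $\{\eta_1,\ldots,\eta_K\}$. Further information is needed to attach the labels. Castelli and Cover (1995) and Dan *et al.* (2018) obtain it from classified observations. Cooley and MacEachern (1999) obtain it from the prior, showing under regularity conditions that the posterior odds of the labellings converge to the prior odds. An error in elicitation is thus never corrected. In their crab example, a plausible prior misclassifies three quarters of the sample.

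Often the same classes are met in many studies, with parameters that vary between sites, years or patients. The prior then describes variation between studies, and one may try to estimate it. If the studies are unclassified, however, a prior can be judged only by its fit to unordered sets of parameters. We ask whether a good fit forces good classification. For a general joint prior it does not, since a prior and its symmetrization fit equally well. For the standard specification, with independent classes, we prove that it does, uniformly in the number of classes.

Exact identifiability under independence amounts to unique factorization of a polynomial. Lamy (2012) uses this to estimate the distributions of a fixed number of anonymous bidders in an auction. Roots of a polynomial of degree $K$ are only Hölder continuous of order $1/K$, so direct quantitative versions deteriorate rapidly with $K$. The same happens in moment methods for unseparated mixtures (Rabani *et al.* 2014; Wu and Yang 2020). On finite spaces, Daskalakis *et al.* (2015) learn the distribution of the unordered set without recovering its factors. Greenshtein and Ritov (2009) and Han and Niles-Weed (2024) compare permutation models with independent approximations, and Fan *et al.* (2026) study posterior matching probabilities under a known model. We know of no earlier bound that passes from unlabelled fit to labelling accuracy uniformly in $K$. In form, ours resembles the stability theorems for decompositions of the normal and Poisson laws (Linnik and Ostrovskii 1977).

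Section 2 states the main inequality and the four lemmas behind it. Section 3 constructs a prior from unclassified studies and gives two lower bounds. Section 4 discusses limitations. Proofs are in the Appendix.

## 2. NOTATION AND THEORETICAL RESULTS

Let $\Theta$ be a measurable space and $p=(p_1,\ldots,p_K)$ a list of probability measures on it. In a *study*, the parameters $\eta_k\sim p_k$ are drawn independently. Let $L$ be an independent uniform permutation, and put $Y_j=\eta_{L_j}$. An *unclassified study* reveals $\mathbf Y=(Y_1,\ldots,Y_K)$, whose law we denote by $S_p$. A *classified study* also reveals $L$. We thus work in the limit where the sample within each study is infinite.

Using the same symbol for a measure and its density, define

$$
m^p_{kj}(\mathbf y)=P(L_j=k\mid \mathbf Y=\mathbf y)
=\frac{\sum_{L:L_j=k}\prod_i p_{L_i}(y_i)}{\sum_L\prod_i p_{L_i}(y_i)},
\tag{1}
$$

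with value $1/K$ if the denominator vanishes. These are the limiting label probabilities of Cooley and MacEachern (1999, Result 2). We take (1) as a definition and need none of their regularity conditions.

A *rule* $m$ is a doubly stochastic matrix depending on $\mathbf y$. Its excess Brier score per class is

$$
\Delta(p,m)=\frac1K\,\mathcal E_p\sum_{k,j}(m^p_{kj}-m_{kj})^2\le 2 .
$$

For a permutation $\sigma$, let $m^\sigma_{kj}=m_{\sigma(k)j}$, and put $\Delta^*(p,m)=\min_\sigma\Delta(p,m^\sigma)$. The permutation does not depend on $\mathbf y$.

This loss also controls the classification of individual objects. An object with predictors $x$ belongs to class $k$ with probability $\sum_jm^p_{kj}r_j(x)$, where $r_j(x)=g(x|y_j)/\sum_i g(x|y_i)$. Since $\mathcal E\{r_j(X)|\mathbf Y\}=1/K$, convexity shows that replacing $m^p$ by $m$ changes this probability vector by at most $\Delta(p,m)$ in mean square. The misclassification probability therefore increases by at most $\{2\Delta(p,m)\}^{1/2}$.

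Write $\|\cdot\|_1$ for the total variation norm of a signed measure. The letters $C$ and $c$ denote positive absolute constants.

**RESULT 1.** *For every $K$, every $\Theta$, and all lists $p$ and $q$ of $K$ probability measures on $\Theta$,*

$$
\Delta^*(p,m^q)\le C\{\log(1/\delta)\}^{-1/7},
\qquad\text{where }\ \delta=\tfrac12\|S_p-S_q\|_1 .
$$

One cannot prove this by showing that the individual priors are close in total variation, because they need not be (Result 4). We use a weaker norm. Put

$$
\Lambda=\sum_k p_k+\sum_l q_l,
$$

a measure of mass $2K$. Identify measures with their $\Lambda$-densities, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm in $L^2(\Lambda)$ and its tensor powers. A measure is small in this norm when it is spread thinly relative to all the classes together. The first lemma controls the power sums of the priors, with no dependence on $K$.

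**LEMMA 1.** *Let $D_j=\sum_kp_k^{\otimes j}-\sum_lq_l^{\otimes j}$. If $j\ge2$ and $j\delta\le\frac12$, then*

$$
\|D_j\|_2^2\le16j(e^2j)^j\delta .
$$

The second compares the Bayes rule with the probabilities obtained by looking at one parameter at a time.

**LEMMA 2.** *For any list $p$, put $\lambda=\sum_kp_k$, $w_k=dp_k/d\lambda$, $w_{kj}=w_k(Y_j)$ and $\Gamma=\int(\sum_kw_k^2)^{1/2}d\lambda$. Then*

$$
\mathcal E_p\sum_{k,j}m^p_{kj}\log\frac{m^p_{kj}}{w_{kj}}
\le \mathcal E_p\sum_{k,j}(m^p_{kj})^{3/2}\le C\Gamma .
$$

It follows that features of the priors that are small in $\|\cdot\|_2$ have little effect on labelling, on average over classes. Let $S_p^k$ be the law of an unclassified study with class $k$ omitted.

**LEMMA 3.** *Let $0<\beta\le1$. The following statements hold for $p$, and likewise for $q$.*

(a) *If $\|p_k\|_2\le\beta$ for all $k$ in a set $A$, then $\sum_{k\in A}\mathcal E_p\sum_j(m^p_{kj})^2\le CK\beta$.*

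(b) *If $0\le\alpha_k\le p_k$ and $\|\alpha_k\|_2\le\beta$ for all $k$, then $\sum_k\int m^p_{k1}\,d(\alpha_k\otimes S_p^k)\le CK\beta^{1/3}$.*

(c) *For any collection of disjoint pairs $\{k,k'\}$ with $\|p_k-p_{k'}\|_2\le\beta$ and $\|p_k\wedge p_{k'}\|_1\ge\theta>0$,*

$$
\sum_{\{k,k'\}}\|S_p^k-S_p^{k'}\|_1\le CK\beta^{1/4}/\theta .
$$

For symmetric signed measures $E$ on $\Theta^a$ and $F$ on $\Theta^b$, let $E*F$ be the symmetrization of $E\otimes F$. This product is commutative and associative, and $\|E*F\|_1\le\|E\|_1\|F\|_1$. We have $S_p=p_1*\cdots*p_K=p_k*S_p^k$. The last lemma allows a common factor to be cancelled.

**LEMMA 4.** *For any probability measure $\nu\le\Lambda$ and any $k,l$,*

$$
\|S_p^k-S_q^l\|_1^2\le2\exp(6/\|\nu\|_2^2)\,\|\nu*(S_p^k-S_q^l)\|_1 .
$$

To prove Result 1, we group the priors of appreciable norm into tight clusters. By Lemma 1, each cluster holds equally many members of $p$ and $q$, and in most clusters the two averages are close in total variation. By Lemma 3(c), a typical member can be replaced by its cluster average without much changing the unlabelled law. Lemma 4 cancels that average, and the rest of Lemma 3 handles what is spread too thinly to be identified.

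## 3. PRIOR CONSTRUCTION AND EXAMPLES

Result 1 applies to any procedure that returns independent class priors fitting $S_p$ in total variation. For definiteness we use minimum distance estimation. Let $\mathcal P$ be a family of probability measures on $\Theta$ that can be covered by $N(\tau)$ balls of total variation radius $\tau$.

**RESULT 2.** *Let $0<\epsilon<1$ and $\tau=\exp(-C\epsilon^{-7})$, with $C$ sufficiently large. Given*

$$
n\ge\tau^{-2}K\log\{2N(\tau/K)\}
$$

*independent unclassified studies, one can construct a list $\hat q$ such that $\mathcal E\Delta^*(p,m^{\hat q})\le\epsilon$ for every $p\in\mathcal P^K$. Given $n_0$ further independent classified studies, one can choose a permutation $\hat\sigma$ such that*

$$
\mathcal E\Delta\{p,(m^{\hat q})^{\hat\sigma}\}\le\epsilon+4/\sqrt{n_0}.
$$

For a family with $N(\tau)\le(B/\tau)^d$, where $B\ge2$, a fixed accuracy is attained with order $Kd\log(BK)$ unclassified studies. The number of classified studies depends on neither $K$ nor $\mathcal P$.

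Our first example shows that the dependence on $\epsilon$ cannot be polynomial. Let $\Theta$ be the circle, and give class $k$ the density

$$
1+a\cos(\eta-\phi-2\pi k/K)
\tag{2}
$$

with respect to the uniform distribution. Let $p$ and $q$ correspond to $\phi=0$ and $\phi=\pi/K$.

**RESULT 3.** *Let $K\ge2$, $n\ge1$ and $a=\frac14n^{-1/(2K)}$. Every rule $\hat m$ constructed from $n$ unclassified studies satisfies*

$$
\max\{\mathcal E_p\Delta^*(p,\hat m),\ \mathcal E_q\Delta^*(q,\hat m)\}\ge cK^{-3}n^{-1/K}.
$$

*Moreover, when $a=\frac14$, we have $\delta\le2\cdot8^{-K}$ and $\Delta^*(p,m^q)\ge cK^{-3}$.*

Taking $K$ of order $\log n$ gives the lower bound $c(\log n)^{-3}$. The second assertion shows that the exponent $1/7$ in Result 1 cannot be raised above $3$.

The second example shows that learning the priors is harder than learning the rule, even for classes that can be recognized with probability bounded away from zero.

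**RESULT 4.** *Let $d$ be a positive even integer and $K$ a multiple of $4^d$. There are lists $p,q$ on a finite space with $\delta\le K^{1-d/40}$ such that $K/2$ of the classes $k$ have both of the following properties.*

(i) *Under $p$, the position of class $k$ in $\mathbf Y$ can be guessed with probability at least $2^{-d/2-1}$.*

(ii) *For every $l$, $\frac12\|p_k-q_l\|_1\ge1/20$.*

With at most $\frac12K^{d/40-1}$ studies, the laws of the data under these two lists are within $\frac12$ in total variation. The priors then cannot be estimated to small average error, even up to relabelling. Taking $K=4^d$ gives a requirement of $K^{c\log K}$ studies for large $d$. By contrast, Result 2, applied to the family of all priors in the two lists, attains any fixed accuracy for the rule with order $K\log K$ studies.

## 4. CONCLUSION

Within one study, unclassified data leave the prior odds untouched. Across studies with independent class parameters, they determine the Bayes rule apart from the names of the classes, and do so with a stability that does not deteriorate with $K$.

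The guarantee is an average over classes, and it treats the sample within each study as infinite. The constants are large, and no efficient algorithm is claimed. We have not determined the best exponent between $1/7$ and $3$, or whether the factor $K$ in Result 2 is needed.

Independence cannot be relaxed to allow an arbitrary shift shared by all classes. Let $\xi$ be normal and let $U$ be an independent fair coin taking values $0$ and $1$. The two priors

$$
(\xi,\ \xi+1,\ \xi+2-3U),\qquad (\xi-U,\ \xi-U+1,\ \xi-U+2)
$$

each consist of a shared shift plus independent offsets, and they produce the same unordered set. The labels are certain under the second and uncertain under the first. Priors with shared shifts, such as the one Cooley and MacEachern use for the crabs, therefore need further restrictions and are not covered here.

## APPENDIX

*Proof of Lemma 1.* We adapt the roots-of-unity formula for cumulants (Good 1975). Take $j$ independent studies, with parameters $\eta_{ka}$, $a=1,\ldots,j$, and let $\zeta=e^{2\pi\mathrm i/j}$. For a bounded symmetric real function $F$ on $\Theta^j$, put

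$$
T=\sum\zeta^{a_1+\cdots+a_j}F(\eta_{k_1a_1},\ldots,\eta_{k_ja_j}),
$$

summing over all sets of $j$ distinct pairs $(k_i,a_i)$. This statistic depends only on the $j$ unlabelled lists.

Group the terms by the number $n_k$ of pairs taken from each class $k$. Integrating out the variables of class $k$ in a group produces, as a factor, the coefficient of $x^{n_k}$ in

$$
\prod_{a=1}^j(1+\zeta^ax)=1-(-x)^j .
$$

This vanishes for $0<n_k<j$. Hence $\mathcal E_pT=(-1)^{j-1}\sum_k\int F\,dp_k^{\otimes j}$.

Two groups involving different sets of classes are uncorrelated. Indeed, take a class $k$ occurring in only one of them. If $n_k<j$, integrate it out, and if $n_k=j$, the groups are independent. At most $\binom{j^2}{j}\le(ej)^j$ terms involve exactly a given set of classes. The Cauchy–Schwarz inequality gives

$$
\operatorname{Var}_pT\le\frac{(ej)^j}{j!}\int F^2\,d(j\Lambda)^{\otimes j}\le(e^2j)^j\|F\|_2^2 .
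$$

The same holds under $q$.

Let $P=S_p^{\otimes j}$, $Q=S_q^{\otimes j}$ and $R=P\wedge Q$. The mass of $P-R$ is at most $j\delta$, so

$$
\Big|\int(T-\mathcal E_pT)\,dR\Big|=\Big|\int(T-\mathcal E_pT)\,d(P-R)\Big|\le(j\delta\operatorname{Var}_pT)^{1/2},
$$

and similarly for $q$. Since $R$ has mass at least $\frac12$,

$$
|\langle D_j,F\rangle|=|\mathcal E_pT-\mathcal E_qT|\le4\{j\delta(e^2j)^j\}^{1/2}\|F\|_2 .
$$

Take $F=D_j$. $\square$

*Proof of Lemma 2.* Write $m=m^p$ and $W=\sum_L\prod_jw_{L_jj}$. The list $\mathbf Y$ has density $WK^K/K!$ with respect to the probability measure $(\lambda/K)^{\otimes K}$. Relative entropy is nonnegative, so

$$
\mathcal E_p\log W\ge\log(K!/K^K)\ge-K.
\tag{3}
$$

Given $\mathbf Y$, the entropy of $L$ is $H=\log W-\sum_{k,j}m_{kj}\log w_{kj}$.

We bound $H$ by the random-order argument of Radhakrishnan (1997), in a weighted form like that of Cuckler and Kahn (2009). Reveal the labels in decreasing order of independent uniform variables $U_j$. Predict $L_j$ by restricting the column $m_{\cdot j}$ to the unused labels, whose total mass is $R_j=\sum_{i:U_i\le U_j}m_{L_ij}$. Gibbs' inequality gives

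$$
H\le-\sum_{k,j}m_{kj}\log m_{kj}+\sum_j\mathcal E(\log R_j|\mathbf Y).
$$

Fix $L$ and put $x=m_{L_jj}$. Given $U_j=u$, the mean of $R_j$ is $x+u(1-x)$. By Jensen's inequality, the mean of $\log R_j$ is at most

$$
\int_0^1\log\{x+u(1-x)\}\,du=-1+\frac{x\log(1/x)}{1-x}\le-1+\sqrt x .
$$

Thus $H\le-\sum m\log m-K+\sum m^{3/2}$. Together with (3), this proves the first inequality.

For the second, let $\varphi=m\log(m/w)-m+w\ge0$, entry by entry. The columns of $m$ and $w$ sum to one, so $\sum\varphi=\sum m\log(m/w)$. If $m\ge e^3w$, then $\varphi\ge2m$. In all cases, therefore,

$$
m^{3/2}\le\tfrac12\varphi+e^{9/2}w^{3/2}.
$$

Summing and using the first inequality gives $\mathcal E\sum m^{3/2}\le2e^{9/2}\mathcal E\sum w^{3/2}$. Finally, $\sum_kw_k^{3/2}\le(\sum_kw_k^2)^{1/2}$, so $\mathcal E\sum w^{3/2}\le\Gamma$. $\square$

*Proof of Lemma 3.* For any list of at most $K$ probability measures $\gamma_i$ with $\|\gamma_i\|_2\le b$, the quantity in Lemma 2 satisfies

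$$
\Gamma=\int\Big(\sum_i\gamma_i^2\Big)^{1/2}d\Lambda\le\sqrt2\,Kb .
\tag{4}
$$

(a) Reveal the positions of the classes outside $A$. What remains is an unclassified study with priors $(p_k)_{k\in A}$. Call its label probabilities $\tilde m$, extended by zero to the revealed positions. For $k\in A$ we have $m^p_{kj}=\mathcal E(\tilde m_{kj}|\mathbf Y)$. Apply Jensen's inequality, Lemma 2 and (4).

(b) Classes with $\|\alpha_k\|_1\le\sqrt\beta$ contribute at most $K\sqrt\beta$. Generate each other class by declaring it *active* with probability $\|\alpha_k\|_1$, independently. Draw its parameter from the normalized $\alpha_k$ if it is active, and from the normalized $p_k-\alpha_k$ otherwise. The active priors have norm at most $\sqrt\beta$.

Reveal the active set and the positions of the other classes, and let $\tilde m$ be the resulting label probabilities of the active classes. By Hölder's inequality, Lemma 2 and (4), the remaining sum is

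$$
\mathcal E\sum_{k\ \mathrm{active}}\sum_j\tilde m_{kj}m^p_{kj}
\le\Big(\mathcal E\sum\tilde m^{3/2}\Big)^{2/3}K^{1/3}\le CK\beta^{1/3}.
$$

(c) For the pair $i=\{k,k'\}$, put $\kappa_i=\frac12\|p_k-p_{k'}\|_1$. We have

$$
S_p^{k'}-S_p^k=(p_k-p_{k'})*S_p^{k,k'},
$$

where the last factor omits both classes. Pairs with $\kappa_i\le\sqrt\beta$ contribute at most $K\sqrt\beta$, and we discard them.

For the others, write $p_k-p_{k'}=2\kappa_ig_i\gamma_i$, with $\gamma_i$ a probability measure and $g_i=\pm1$. Then $\int g_i\,d\gamma_i=0$ and $\|\gamma_i\|_2\le\sqrt\beta$. Splitting both priors into their common part and remainder gives

$$
p_k*p_{k'}\ge2\kappa_i(p_k\wedge p_{k'})*\gamma_i .
$$

So, with probability $2\kappa_i(1-\kappa_i)\ge2\kappa_i\theta$, the unlabelled pair can be generated as two independent points, one having law $\gamma_i$. Let $A$ be the random set of pairs generated in this way, the choices being independent.

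Given $A\setminus\{i\}$, the law of the list without $k,k'$ has the factor $G_{A\setminus\{i\}}$, the $*$-product of the corresponding $\gamma$'s. By convexity and contraction of the norm,

$$
\|S_p^{k'}-S_p^k\|_1
\le2\kappa_i\,\mathcal E\|(g_i\gamma_i)*G_{A\setminus\{i\}}\|_1
\le\frac1\theta\,\mathcal E\big[1\{i\in A\}\,\|(g_i\gamma_i)*G_{A\setminus\{i\}}\|_1\big].
\tag{5}
$$

Fix $A$, and let $m,w,\lambda,\Gamma$ refer to the list $(\gamma_i)_{i\in A}$. The last norm in (5) equals $\mathcal E|\sum_jm_{ij}g_i(Y_j)|$. Pinsker's inequality and Lemma 2 give

$$
\mathcal E\sum_{i,j}|m_{ij}-w_{ij}|\le C(K\Gamma)^{1/2}.
$$

Indexed by class, $\sum_jw_{ij}g_i(Y_j)$ is a sum of independent terms. Its mean is $\int g_i\,d\gamma_i=0$ and its variance is at most $\int w_i^2\,d\lambda$. These variances sum over $i$ to at most $\Gamma$. Hence

$$
\sum_{i\in A}\mathcal E\Big|\sum_jm_{ij}g_i(Y_j)\Big|\le C(K\Gamma)^{1/2}\le CK\beta^{1/4},
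$$

by (4). Now sum (5). $\square$

*Proof of Lemma 4.* Let $h=\nu/\|\nu\|_2^2$. Then

$$
\int h\,d\nu=1,\qquad\int h\,d\Lambda=\int h^2d\Lambda=\|\nu\|_2^{-2}.
$$

For a symmetric signed measure $E$ on $\Theta^a$, define $\partial E=a\int h(y)E(dy,\cdot)$, with $\partial E=0$ when $a=0$. Then $\partial(\nu*F)=F+\nu*\partial F$, and by induction

$$
\partial^{j+1}(\nu*F)=(j+1)\partial^jF+\nu*\partial^{j+1}F .
$$

The following finite sum therefore telescopes:

$$
F=\sum_{j\ge0}\frac{(-1)^j}{(j+1)!}\,\nu^{*j}*\partial^{j+1}(\nu*F).
$$

The norm of $\partial^jE/j!$ is at most the $|E|$-integral of the $j$th elementary symmetric function of the values $h(y_i)$. Taking $F=S_p^k-S_q^l$, we obtain

$$
\|F\|_1^2\le\Big(\int\prod_i\{1+h(y_i)\}\,d|\nu*F|\Big)^2
\le\|\nu*F\|_1\int\prod_i\{1+h(y_i)\}^2\,d(\nu*S_p^k+\nu*S_q^l).
$$

Each of the last two measures is a product of priors whose sum is at most $2\Lambda$. Each integral is thus at most $\exp\{2\int(2h+h^2)\,d\Lambda\}=\exp(6/\|\nu\|_2^2)$. $\square$

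*Proof of Result 1.* Let $r$ be an integer larger than a suitable absolute constant, and suppose $\delta\le\exp(-r^{7/2})$. Since $\Delta^*\le2$, it suffices to show that $\Delta^*\le Cr^{-1/2}$. Put $\rho=e^{-50r}$.

List the densities of $p$ and $q$ together as $v_1,\ldots,v_{2K}$, with signs $s_i=1$ for $p$ and $s_i=-1$ for $q$. We have $0\le v_i\le1$, $\sum_iv_i=1$ and $\|v_i\|_2\le1$. Their Gram matrix is doubly stochastic, so

$$
\sum_i\langle v_i,f\rangle^2\le\|f\|_2^2\qquad\text{for all }f\in L^2(\Lambda).
\tag{6}
$$

*Step 1: clusters.* Join $i$ and $i'$ when $\|v_i-v_{i'}\|_2\le\rho$. A *cluster* is a connected component $B$ containing an index $a$ with $\|v_a\|_2^2\ge2/r$. Fix one such $a$ in each cluster, and put

$$
u(v)=\langle v,v_a\rangle/\|v_a\|_2^2,\qquad I=\{i:u(v_i)\ge\tfrac12\}.
$$

The numbers $u(v_i)$ are nonnegative and sum to at most $r/2$, so $|I|\le r$. An index within $r$ steps of $a$ has $|u(v_i)-1|\le r^2\rho$, and so lies in $I$. If $B$ had more than $r$ members, there would be $r+1$ such indices. Hence $B\subset I$, and for $i,i'\in B$,

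$$
\|v_i-v_{i'}\|_2\le r\rho,\qquad
\|v_i\wedge v_{i'}\|_1\ge\langle v_i,v_{i'}\rangle\ge\frac2r-2r\rho\ge\frac1r .
\tag{7}
$$

*Step 2: counts and averages.* For a polynomial $\sum_j\langle A_j,v^{\otimes j}\rangle$, call $\sum_j\|A_j\|_2$ its *size*. Size is submultiplicative and bounds the polynomial on the unit ball. With $t=100r^3$, define

$$
\Psi_B(v)=u(v)^t\left[1-\prod_{i\in B}\left\{1-\prod_{i'\in I\setminus B}
\frac{\langle v-v_{i'},\,v_i-v_{i'}\rangle}{\|v_i-v_{i'}\|_2^2}\right\}\right].
$$

The square bracket equals one at $v_i$ for $i\in B$, and zero for $i\in I\setminus B$. Each affine factor has size at most $2/\rho$, so the bracket has size at most $(4/\rho)^{r^2}\le e^{51r^3}$. Also $\sum_{i\notin I}u(v_i)^t\le r2^{-t}$. Consequently,

$$
\sum_i|\Psi_B(v_i)-1\{i\in B\}|\le2tr^3\rho+re^{51r^3}2^{-t}\le\sqrt\rho .
\tag{8}
$$

The terms of $\Psi_B$ have degrees between $2$ and $J-1$, where $J=101r^3$. Moreover, $\Psi_B$ is $\langle v,v_a\rangle$ times a polynomial of size at most $M=r^te^{51r^3}$. By Lemma 1,

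$$
M^2J\sum_{j=2}^J\|D_j\|_2^2\le\exp(Cr^3\log r)\,\delta\le\rho .
\tag{9}
$$

In particular, $|\sum_is_i\Psi_B(v_i)|\le\sqrt\rho$. By (8), the integer $\sum_{i\in B}s_i$ is zero. Each cluster thus contains the same number $n_B$ of classes from each list, and there are at most $K$ clusters. Choose $\sigma$ to match the classes within each cluster, and to match the remaining classes arbitrarily.

Let $R_B=\sum_is_i\Psi_B(v_i)v_i$. Writing $D_j(v_a)$ for contraction with $v_a$ in the first coordinate, we have

$$
\|R_B\|_2\le M\sum_{j=2}^J\|D_j(v_a)\|_2 .
$$

Different clusters have different indices $a$, so (6) gives $\sum_B\|D_j(v_a)\|_2^2\le\|D_j\|_2^2$. By (9), $\sum_B\|R_B\|_2^2\le\rho$. This bounds the total over all clusters, which compensates for the factor in $\|R_B\|_1\le\sqrt{2K}\|R_B\|_2$.

Let $\bar p_B$ and $\bar q_B$ be the averages of the priors in $B$ from the two lists. The Cauchy–Schwarz inequality and (8) yield

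$$
\sum_Bn_B\|\bar p_B-\bar q_B\|_1\le\sum_B(\|R_B\|_1+\sqrt\rho)\le3K\sqrt\rho .
\tag{10}
$$

*Step 3: cancellation.* Let $\sum'$ denote summation over the classes of $p$ lying in clusters. For such a class $k\in B$, put

$$
e_k=n_B^{-1}\sum_{k'}\|S_p^k-S_p^{k'}\|_1,
$$

where $k'$ ranges over the classes of $p$ in $B$. Since $p_{k'}*S_p^{k'}=S_p$, we have $\|\bar p_B*S_p^k-S_p\|_1\le e_k$.

Pair these classes uniformly at random within each cluster, leaving at most one over. Any given pair is chosen with probability at least $1/n_B$. Lemma 3(c) and (7) give

$$
{\sum}'e_k\le CKr(r\rho)^{1/4}.
$$

The same holds for the analogous quantities $e'_l$ defined from $q$. For $l=\sigma(k)$,

$$
\|\bar p_B*(S_p^k-S_q^l)\|_1\le e_k+2\delta+e'_l+\|\bar p_B-\bar q_B\|_1 .
$$

By (10), the right sides sum to at most $CKr^2\rho^{1/4}$. By (7), $\|\bar p_B\|_2^2\ge1/r$. Lemma 4 and the Cauchy–Schwarz inequality now give

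$$
{\sum}'\|S_p^k-S_q^{\sigma(k)}\|_1\le CKre^{3r}\rho^{1/8}\le CKe^{-r}.
\tag{11}
$$

*Step 4: the rules.* For a clustered class $k$, put $l=\sigma(k)$ and $f_j=m^p_{kj}-m^q_{lj}$. By (1) and symmetry among positions,

$$
\mathcal E_p\sum_jf_jm^p_{kj}=\int f_1\,d(p_k\otimes S_p^k),
$$

and similarly for $q$. Since $|\sum_jf_jm^q_{lj}|\le1$,

$$
\mathcal E_p\sum_jf_j^2\le2\delta+\int f_1\,d(p_k\otimes S_p^k-q_l\otimes S_q^l).
$$

Separate the common part $p_k\wedge q_l$ from $\alpha_k=(p_k-q_l)^+$ and $\alpha'_l=(q_l-p_k)^+$. Because $-m^q_{l1}\le f_1\le m^p_{k1}$, the last integral is at most

$$
\|S_p^k-S_q^l\|_1+\int m^p_{k1}\,d(\alpha_k\otimes S_p^k)+\int m^q_{l1}\,d(\alpha'_l\otimes S_q^l).
$$

Both remainders have $\|\cdot\|_2$-norm at most $r\rho$. By (11) and Lemma 3(b), the clustered classes contribute at most $CKe^{-r}$ to $K\Delta\{p,(m^q)^\sigma\}$.

Every unclustered prior has norm below $(2/r)^{1/2}$. Apply $(x-y)^2\le x^2+y^2$ for $x,y\ge0$, and then Lemma 3(a) to each list. Replacing $\mathcal E_p$ by $\mathcal E_q$ costs at most $\delta$ per class. These classes contribute at most $CKr^{-1/2}+K\delta$, which completes the proof. $\square$

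*Proof of Result 2.* Among any $M$ candidate laws, the minimum distance estimate based on $n$ independent observations selects one whose expected total variation error is at most three times the smallest error, plus $C\{\log(2M)/n\}^{1/2}$ (Yatracos 1985; Devroye and Lugosi 2001, Chapters 6 and 7).

Apply this to the laws $S_q$ with each $q_k$ in a $(\tau/K)$-net for $\mathcal P$. There are at most $N(\tau/K)^K$ candidates, and one is within $\tau$ of $S_p$. The selected list has $\mathcal E\delta\le C\tau$. Markov's inequality and Result 1 give

$$
\mathcal E\Delta^*\le C\{\tfrac12\log(1/\tau)\}^{-1/7}+C\sqrt\tau\le\epsilon .
$$

Now condition on $\hat q$, and put $b_{kl}=\mathcal E_p\sum_j1\{L_j=k\}m^{\hat q}_{lj}$. Apart from terms not depending on $\sigma$, the loss $\Delta\{p,(m^{\hat q})^\sigma\}$ equals $-2K^{-1}\sum_kb_{k\sigma(k)}$.

Each classified study supplies an unbiased estimate of the row $(b_{kl})_l$, and that estimate is a probability vector. The average of $n_0$ estimates satisfies $\mathcal E\sum_l(\hat b_{kl}-b_{kl})^2\le1/n_0$. Choose $\hat\sigma$ to maximize $\sum_k\hat b_{k\sigma(k)}$. Its expected additional loss is at most

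$$
\frac4K\sum_k\mathcal E\max_l|\hat b_{kl}-b_{kl}|\le\frac4{\sqrt{n_0}}.\qquad\square
$$

*Proof of Result 3.* Under (2), the density of $\mathbf Y$ is a trigonometric polynomial in $\phi$ of degree $K$ and period $2\pi/K$. Only the frequencies $0$ and $\pm K$ occur, and the latter have coefficients of modulus $(a/2)^K$. The two densities thus differ by at most $4(a/2)^K$, and each is at least $(3/4)^K$. Hence

$$
\delta\le2(a/2)^K\le\frac a{4K},\qquad\chi^2(S_p,S_q)\le16(a^2/3)^K\le\frac1{100n}.
$$

The laws of $n$ studies are therefore within $\frac12$ in total variation.

For all $k,l$, the means of $e^{\mathrm i\eta}$ under $p_k$ and $q_l$ differ by at least $a\sin\{\pi/(2K)\}\ge a/K$. The first mean equals $\mathcal E_p\sum_jm^p_{kj}e^{\mathrm iY_j}$, and similarly for the second. Thus

$$
\frac aK\le2\delta+\sqrt K\Big\{\int\sum_j(m^p_{kj}-m^q_{lj})^2\,d(S_p\wedge S_q)\Big\}^{1/2}.
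$$

By the triangle inequality in $L^2(S_p\wedge S_q)$, every fixed rule $m$ has

$$
\Delta^*(p,m)+\Delta^*(q,m)\ge\frac{a^2}{8K^3}.
$$

Integrating over the common part of the two laws of $n$ studies gives the first assertion. Taking $m=m^q$ gives the second. $\square$

*Proof of Result 4.* We match moments, as Daskalakis and Papadimitriou (2015) do for sums of indicators, using the cosets of a code. Put $t=2^{d/2}$. A Hamming ball of radius $d/10$ in $\mathbb F_2^d$ has at most $2^{0.47d}<t$ points. A random choice and a union bound give a linear code $\mathcal C$ of size $t$ whose dual has minimum distance above $d/10$. Comparing volumes gives a coset $\mathcal C'$ at distance above $d/10$ from $\mathcal C$. Any set of at most $d/10$ coordinates is uniformly distributed in both. Regard their words as elements of $\{-1,1\}^d$.

Let $\mu$ be uniform on $\{1,\ldots,d\}\times\{-1,1\}$, and put $g_x(i,b)=bx_i$. Adjoin $K/(2t)$ further points $o$, with unit masses $\varepsilon_o$. The list $p$ consists of $K/2$ copies of $\mu$ and the priors

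$$
\tfrac12\varepsilon_o+\tfrac12(1+g_x)\mu,\qquad\text{for all }o\text{ and all }x\in\mathcal C.
$$

Define $q$ in the same way from $\mathcal C'$. For the displayed classes, guessing a random position with value $o$ gives (i), and the distance between the cosets gives (ii).

The power sums $\sum_x(g_x\mu)^{*i}$ agree for the two cosets when $i\le d/10$. By Newton's identities, so do the elementary symmetric $*$-polynomials of those degrees. A product of $i$ measures $g_x\mu$ with $\mu^{*K/2}$ has $\|\cdot\|_1$-norm at most $\binom{K/2+i}{i}^{-1/2}$. Indeed, its density is an average of $\binom{K/2+i}{i}$ orthogonal functions bounded by one.

Changing the coset for one point $o$ therefore changes the unlabelled law, in norm, by at most

$$
2\sum_{i>d/10}2^{-i}\binom ti\binom{K/2+i}{i}^{-1/2}
\le2\sum_{i>d/10}\Big(\frac{t^2}{2K}\Big)^{i/2}\le4K^{-d/40},
$$

since $t^2\le\sqrt K$. Summing over the $K/(2t)$ changes gives the bound on $\delta$. $\square$
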